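# The Sample Complexity of Differentially Private Quantiles at Arbitrary Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private summaries such as the boxplot are assembled from quantiles, but the known upper and lower bounds for estimating several quantiles do not match. We determine the sample complexity of this problem up to universal constants, under pure differential privacy and Euclidean loss. The formula is sharp in the levels, accuracy, confidence, privacy budget, input range and density bounds simultaneously. A single estimator attains it without knowing the density bounds, the accuracy or the confidence. This strengthens the main theorem of Ramsay and Diaz-Rodriguez (2024). Its factors $m^{7/2}$ and $m^2$ for $m$ quantiles become at most $m$ and $\sqrt m\log^{3/2}m$, its logarithms in the accuracy disappear, and its upper bound on the density is not needed.

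## 1 Introduction

Many differentially private descriptions of a sample begin with a vector of quantiles. Ramsay and Diaz-Rodriguez (2024) draw the box of their private boxplot with the `JointExp` algorithm of Gillenwater et al. (2021). They assume that the quantiles at levels $q_1<\dots<q_m$ lie in $[a,b]$, that the density is at least $L$ within distance $r$ of each, and that it is at most $K$ on $[a,b]$. Their Theorem 2 gives Euclidean error $t\le r$ with probability $1-\gamma$ once

$$
n\gtrsim m^{5/2}\,\frac{\log\frac1\gamma\vee m\log\frac{m}{ctL}}{t^2L^2}\ \vee\ m^2\,\frac{\log\frac1\gamma\vee\log\frac{K(b-a)}{q_1\wedge(1-q_m)\wedge tL}}{tL\epsilon}. \tag{1}
$$

Their lower bound does not involve $m$, $\gamma$ or $b-a$.

Other algorithms scale better in $m$ (Kaplan et al., 2022; Lalanne et al., 2023; Imola et al., 2025), and the exact order is known for one median (Tzamos et al., 2020). Appendix B compares these results with ours and credits the tools we borrow. They leave the following question open.

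> **How many samples does a given vector of private quantiles require?**

- We give a formula $\mathcal N$ in terms of three features of the levels: their Brownian bridge covariance, a recursively defined height, and the length of their shortest cluster.
- We prove that every private estimator needs order $\mathcal N$ samples, under two mild conditions on the parameters (Theorem 2).

An analyst rarely knows $L$ or $r$, which raises a second question.

> **Can this sample size be reached with only the inputs of `JointExp`?**

- We construct such an estimator. It is optimal for all $L,r,t,\gamma$ at once (Theorem 1).
- We deduce the exact worst-case dependence on $m$ (Corollary 3).

## 2 Preliminaries

The data $X_1,\dots,X_n$ are independent draws from a measure $\nu$ with quantile function $\xi$. Let $N(x)=\#\{i:X_i\le x\}$ and $N(x,x']=N(x')-N(x)$. The empirical quantile is $\hat\xi(p)=\min\{x:N(x)\ge np\}$.

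Fix $0<q_1<\dots<q_m<1$. Write $\xi_q=(\xi(q_j))_{j\le m}$, define $\hat\xi_q$ likewise, and let $q_*=q_1\wedge(1-q_m)$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between uses.

### 2.1 Differential privacy

An estimator is $\epsilon$-differentially private if replacing one observation changes the probability of any event by a factor of at most $e^\epsilon$. Let $\mathrm{Lap}(\sigma)$ be the centered Laplace law of scale $\sigma$.

Given statistics $f_1,f_2,\dots$ of sensitivity one, `AboveThreshold` draws independent $Z_0,Z_1,\ldots\sim\mathrm{Lap}(\sigma)$ and returns the first $i$, if any, with $f_i+Z_i\ge Z_0$. It is $3/\sigma$-differentially private, as one sees by shifting $Z_0$ by one and $Z_i$ by two (Dwork and Roth, 2014, proof of Theorem 3.23).

### 2.2 Quantile levels

**Covariance.** Let $\Sigma=(q_i\wedge q_j-q_iq_j)_{i,j\le m}$.

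**Shortest cluster.** Let $\rho$ be the length of the shortest connected component of $\bigcup_j(q_j-Lr,q_j+Lr)$. Thus $2Lr\le\rho\le2mLr$.

**Height.** Put $h=\lceil\log_2m\rceil$, $M=2^h$ and $p_k=q_{\lceil km/M\rceil}$ for $k\in[M]=\{1,\dots,M\}$. Each level occurs once or twice in this list.

A *block* is a dyadic interval $I\subseteq[M]$. Its children are its left and right halves $I0$ and $I1$. Its depth is $d(I)=\log_2(M/|I|)$, and its width is $\Delta(I)=\max_Ip_k-\min_Ip_k$.

A *tree* $T$ is a family of non-singleton blocks that is closed under taking parents. Its *terminals* are its members with no child in $T$. Its *leaves* are the maximal blocks outside $T$, and they partition $[M]$. Set $H_T(I)=0$ for $I\notin T$, and

$$
H_T(I)=1+\left(\frac{H_T(I0)^3+H_T(I1)^3}{2}\right)^{1/3}\qquad(I\in T).
$$

The height of $T$ is $H(T)=H_T([M])$, which is monotone in $T$. The height of $q$ at resolution $\delta>0$ is

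$$
H_q(\delta)=H(T_\delta),\qquad T_\delta=\{I:\Delta(I)>\delta\}.
$$

Members of a nonempty tree receive *shares*. The root gets $e_{[M]}=1/H(T)$, and a child $I'\in T$ of $I$ gets $e_{I'}=e_I(H_T(I)-1)/H_T(I')$. The shares sum to one along every path from the root to a terminal (Lemma 9).

## 3 A differentially private quantile estimator

The estimator, `TreeQuantile`, takes the data and $q,a,b,\epsilon$. It first finds a small set near the quantiles and then splits that set recursively. Put $\sigma=24/\epsilon$. All noise variables are independent.

**Step 1: scale.** For $i\ge0$, let $w_i=2^{-i}(b-a)$, $\tau_i=32\sigma(i+\sqrt m)$ and

$$
\kappa_i=\min_j\ \sup_{x\in\mathbb R}\ \min\{N(x+w_i)-nq_j,\ \ nq_j-N(x),\ \ N(x,x+w_i]-\tau_i\}.
$$

Run `AboveThreshold` on $f_i=2\sigma\log(i+1)-\kappa_i$, $i\ge1$. It stops almost surely, since $\kappa_i\to-\infty$. Let $\hat\imath$ be its output minus one, and put $w=w_{\hat\imath}$ and $\tau=\tau_{\hat\imath}$.

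**Step 2: anchors.** The first anchor is $a$. From the latest anchor $x<b$, run `AboveThreshold` on $N(x,x+kw]-\tau/4$, for those $k\ge1$ with $x+kw\le b$. The next anchor is the point where it stops, or $b$ if it does not stop.

**Step 3: recursion.** Let $T=T_{1/(n\epsilon)}$, and visit its members and leaves from the root down. Set $e_I=1$ for leaves, and give each visited block the budget

$$
\epsilon_I=\frac\epsilon{60}\left(e_I+\frac1{h+1}+\frac1{(d(I)+1)^2}\right).
$$

The target level $p_I$ is $p_{\max I0}$ if $I\in T$, and $p_{\max I}$ if $I$ is a leaf.

Block $I$ receives a cell $[\ell_I,u_I]$ and estimates $A_I,B_I$ of $N(\ell_I),N(u_I)$. The root receives $[a,b]$, $N(a)+Z_a$ and $N(b)+Z_b$, where $Z_a,Z_b\sim\mathrm{Lap}(\sigma)$. Let $S_I$ be the set of points of the cell within $3w$ of an anchor or of an endpoint of the cell. Choose $y_I$ by the first applicable rule:

1. If $\ell_I=u_I$ or $np_I\le A_I$, set $y_I=\ell_I$.
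2. If $np_I\ge B_I$, set $y_I=u_I$.
3. Otherwise draw $y_I$ from the density on $S_I$ proportional to $\exp(-\epsilon_I|A_I+N(\ell_I,x]-np_I|)$.

If $I\in T$, compute $Y_I=A_I+N(\ell_I,y_I]+Z_I$ with $Z_I\sim\mathrm{Lap}(1/\epsilon_I)$. Pass $([\ell_I,y_I],A_I,Y_I)$ to $I0$ and $([y_I,u_I],Y_I,B_I)$ to $I1$.

The output $\tilde\xi_q$ has $j$th coordinate $y_J$, where $J$ is the leaf containing the first $k$ with $p_k=q_j$.

## 4 Theoretical results

We use the population assumption of Ramsay and Diaz-Rodriguez without its upper bound on the density.

**Condition 1.** The measure $\nu$ is absolutely continuous. For every $j$, we have $\xi(q_j)\in[a,b]$, and the density is at least $L$ on the *window* $[\xi(q_j)-r,\xi(q_j)+r]$.

For $0<t\le r$ and $0<\gamma\le1/8$, define

$$
\mathcal N=\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log\frac1\gamma}{L^2t^2}
+\frac{\sqrt m\left[H_q(Lt/\sqrt m)^{3/2}+\log\frac1\gamma\right]}{\epsilon Lt}
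+\frac{\log\left(2+\frac{b-a}r\right)}{\epsilon\rho}.
$$

**Theorem 1.** *For every $\epsilon>0$, `TreeQuantile` is $\epsilon$-differentially private. There is a universal constant $C_0$ such that, for all $L,r>0$, $0<t\le r$, $0<\gamma\le1/8$ and all $\nu$ satisfying Condition 1,*

$$
n\ge C_0\left(\mathcal N\vee\frac{\sqrt m\log(1/\gamma)}{Lt}\right)
\quad\Longrightarrow\quad
\Pr(\|\tilde\xi_q-\xi_q\|\le t)\ge1-\gamma.
$$

For $\epsilon\le1$ the requirement is just $n\ge C_0\mathcal N$. The next result matches it for each fixed $q$, even if the estimator knows all the parameters and the density is bounded above.

**Theorem 2.** *Let $0<\epsilon\le1$, $0<t\le r$, $0<\gamma\le1/8$, $L(b-a)\ge2$ and $25Lr\le q_*$. Suppose that an $\epsilon$-differentially private estimator has Euclidean error at most $t$ with probability at least $1-\gamma$, for every $\nu$ that satisfies Condition 1 and has density at most $3L$. Then $n\ge c\mathcal N$.*

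Condition 1 already forces $Lr\le q_*$, so the restriction $25Lr\le q_*$ costs only a constant. The restriction $L(b-a)\ge2$ leaves room in $[a,b]$ to move a distribution of density $L$.

**Corollary 3.** *For every $q$ and $\epsilon$, the accuracy in Theorem 1 holds once*

$$
n\ge C\left(\frac{m\log\frac1\gamma}{L^2t^2}
+\frac{\sqrt m\left(\log^{3/2}m+\log\frac1\gamma\right)}{\epsilon Lt}
+\frac{\log\left(2+\frac{b-a}r\right)}{\epsilon Lr}\right). \tag{2}
$$

*For $q_j=j/(m+1)$, this order is necessary under the assumptions of Theorem 2.*

The box of a boxplot is the equally spaced case $m=3$. Its three quantiles are therefore estimated optimally, with no logarithmic loss and no tuning.

Other levels can be much cheaper than (2). If all but a fraction $\zeta$ of them lie in an interval of length $Lt/\sqrt m$, then (8) below bounds the height by $C(1+\zeta^{1/3}\log m)$. If consecutive levels are less than $2Lr$ apart, then $\rho>q_m-q_1$, which reduces the cost of loose input bounds. All proofs are in Appendix A.

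## 5 Discussion

Theorems 1 and 2 close the gap between the upper and lower bounds of Ramsay and Diaz-Rodriguez. The gain comes from a different estimator, and we make no claim that `JointExp` attains $\mathcal N$. We have not optimized constants or running time, and we do not treat the whiskers. Sharp bounds for $\epsilon>1$, or for an input range much shorter than $1/L$, are not settled here.

## Appendix A. Technical proofs

Write $g=\log(1/\gamma)$, $\alpha=Lt/\sqrt m$ and $\Lambda=\log(2+(b-a)/r)$.

### A.1 The upper bound

We choose a small universal $\eta>0$, and then $C_0$ large in terms of $\eta$. The constants $c,C$ depend on neither. Put $s=\eta t/\sqrt m$. Since $\operatorname{tr}\Sigma\ge mq_*/2\ge mLr/2$, the sample size in Theorem 1 gives

$$
\begin{gathered}
n\alpha\ge C_0\left(g\vee\frac{\sqrt m\,r}{2t}\right),\qquad n\epsilon\alpha\ge C_0\left(H_q(\alpha)^{3/2}+g\right),\\
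n\epsilon Lr\ge C_0\sqrt m\,g,\qquad n\epsilon\rho\ge C_0\Lambda.
\end{gathered}\tag{3}
$$

Three lemmas precede the proof. They control the sample, the anchors, and a single draw in Step 3.

**Lemma 4.** *With probability at least $1-3\gamma/8$:*

- *(a) Every open interval of length $x$ inside a window contains at least $nL(x-2s)/2$ observations.*
- *(b) The vector $D=(N(\xi(q_j))-nq_j)_j$ has $\|D\|\le\eta nLt$, and $\|\hat\xi_q-\xi_q\|\le5\eta t$.*
- *(c) For each $j$, the open interval of length $\rho/L$ centered at $\xi(q_j)$ contains at least $n\rho/4$ observations.*

*Proof.* (a) At most $2mr/s\le2(\sqrt m\,r/t)^3/\eta$ intervals $(is,(i+1)s)$ lie inside a window. By the Chernoff bound, each has fewer than $nLs/2$ observations with probability at most $e^{-\eta n\alpha/8}$. By (3), the total failure probability is at most $\gamma/8$. An interval of length $x$ contains at least $x/s-2$ grid intervals.

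(b) The vector $D$ is a sum of $n$ independent centered vectors with covariance $\Sigma$ and norm at most $\sqrt m$. Lemma 11(i) gives the first claim with probability $1-\gamma/8$. Then (a) gives $|\hat\xi(q_j)-\xi(q_j)|\le2|D_j|/(nL)+3s$, which implies the second.

(c) The function $\xi$ is $1/L$-Lipschitz on each interval $(q_j-Lr,q_j+Lr)$, and hence on each component of their union. The component of $q_j$ extends at least $\rho/2$ to one side of it. So the interval in (c) has mass at least $\rho/2$. Apply the Chernoff bound and a union bound, using $n\rho\ge2\sqrt m\,n\alpha\ge C_0\sqrt m\,g$. ∎

For $E\ge0$, define

$$
R(p,E)=\{x:N(x)\ge np-E,\ N(x-)\le np+E\}.
$$

This is a closed interval containing $\hat\xi(p)$. If it is bounded, it contains at least $2E$ observations. Projecting $\hat\xi(p)$ onto $[x,x']$ shows that

$$
N(x)\le np+E,\quad N(x')\ge np-E\quad\Longrightarrow\quad R(p,E)\cap[x,x']\ne\emptyset. \tag{4}
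$$

Put $g'=g+3$ and $E_0=3\sigma g'$.

**Lemma 5.** *Given a sample satisfying Lemma 4, with probability at least $1-3\gamma/8$:*

- *(a) $w\le4mr$.*
- *(b) Each $R(q_j,E_0)$ that lies in $(a,b)$ has a point within $2w$ of an anchor.*
- *(c) For every visited block $I$, every possible cell and every $x_0$,*

$$
\int_{S_I}e^{-\epsilon_I|N(x)-N(x_0)|/2}\,dx\le Cw(1+g/\sqrt m).
$$

*Proof.* In Step 1, with probability $1-\gamma/8$ we have $|Z_i|\le\sigma(g'+2\log(i+1))$ for all $i\ge0$. Then $\kappa_{\hat\imath}>-2\sigma g'$ if $\hat\imath\ge1$. Also, the search cannot stop at an index with $\kappa_i>2\sigma g'+4\sigma\log(i+1)$.

For Step 2, draw in advance a threshold noise for each grid point other than $b$ and a query noise for each grid point other than $a$. There are $2^{\hat\imath+1}$ variables, and $2^{\hat\imath+1}e^{-\tau/(16\sigma)}\le e^{-\sqrt m}$. The probability that at least $k$ of them exceed $\tau/16$ in absolute value is therefore at most $e^{-k\sqrt m}$.

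So with probability at least $1-2e^{-g'}$, at most $g'/\sqrt m$ of them exceed $\tau/16$ in absolute value, and none exceeds $\tau/16+\sigma g'$. This has two consequences.

- All but $1+g'/\sqrt m$ of the half-open segments between consecutive anchors contain at least $\tau/8$ observations.
- An interval in $(a,b)$ at distance more than $w$ from every anchor contains at most $3\tau/8+2\sigma g'$ observations, because it is covered by a query that did not stop the search.

(a) Suppose $i\ge1$ and $w_i\ge\rho/L$. Then $i\le2\Lambda$, so $\tau_i\le n\rho/8$ by (3). Center the interval in the definition of $\kappa_i$ at $\xi(q_j)$. Lemma 4 then gives $\kappa_i\ge nLr/4$.

We also have $i+1\le n\epsilon\rho\le2m\,n\epsilon Lr$. Since $n\epsilon Lr\ge C_0\sqrt m\,g$, it follows that $nLr/4>2\sigma g'+4\sigma\log(i+1)$. The search thus passes every such $i$, and $w<2\rho/L\le4mr$.

(b) Suppose that $R(q_j,E_0)\subset(a,b)$ is more than $2w$ from every anchor. Then $\hat\imath\ge1$. By (4) and the bound on $\kappa_{\hat\imath}$, it meets an interval of length $w$ that holds at least $\tau-2\sigma g'$ observations.

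The union of these two intervals is more than $w$ from every anchor. It holds at least the average of their counts, which is at least $(\tau-2\sigma g')/2+E_0=\tau/2+2\sigma g'$. This contradicts the second consequence.

(c) The neighborhoods of the cell endpoints contribute at most $6w$. Number the anchors in $[x_0-3w,\infty)$ from left to right. They are at least $w$ apart, so if $x\ge x_0$ is within $3w$ of the $i$th, then $(x_0,x]$ contains at least $i-7$ whole segments.

Since $\epsilon_I\tau\ge c\sqrt m/(h+1)\ge c$, the first consequence bounds the contribution of these $x$ by

$$
6w\sum_{i\ge1}\exp\left(-c\,(i-8-g'/\sqrt m)_+\right)\le Cw(1+g/\sqrt m).
$$

The side $x<x_0$ is symmetric. ∎

For a visited block, set

$$
\lambda_I=\frac1{nL\epsilon_I},\qquad E_I=E_0+|A_I-N(\ell_I)|+|B_I-N(u_I)|.
$$

Let $O_I$ be the least $x\ge0$ such that

$$
u_I\wedge(\hat\xi(p_I)-x)\le y_I\le\ell_I\vee(\hat\xi(p_I)+x).
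$$

Thus $O_I$ measures the error of $y_I$, unless that error is forced by the cell.

**Lemma 6.** *Condition on a sample and anchors satisfying Lemmas 4 and 5, on all Laplace variables of Step 3, and on the draws preceding $y_I$. For every $v\ge0$,*

$$
\Pr\left(O_I\wedge\frac r8>C\left[s+\frac{E_I}{nL}+\lambda_I(1+v)\right]\right)\le e^{-v}.
$$

*Proof.* Drop the subscript from $p_I,E_I,\lambda_I,\ell_I,u_I$, and put $\delta=3s+2E/(nL)$. We show that

$$
\Pr(O_I>\delta+\lambda+z)\le C\exp\left(C\epsilon_IE-\frac{z-2s}{4\lambda}\right) \tag{5}
$$

whenever $z\ge2s$ and $\delta+\lambda+z\le r/8$. The lemma follows by taking $z=2s+4\lambda(C\epsilon_IE+\log C+v)$, because the event in the lemma is empty if this $z$ is too large.

By Lemma 4,

$$
N(\hat\xi(p)-\delta)<np-E,\qquad N((\hat\xi(p)+\delta)-)>np+E.
$$

Hence $R(p,E)$ lies within $\delta$ of $\hat\xi(p)$. If $np\le A_I$, then $\ell>\hat\xi(p)-\delta$. If $np\ge B_I$, then $u<\hat\xi(p)+\delta$. If $\ell=u$, then $O_I=0$. So rules 1 and 2 give $O_I\le\delta$.

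Under rule 3, the cell meets $R(p,E)$ by (4). If $R(p,E)$ contains an endpoint of the cell, call that endpoint $x^*$. Otherwise $R(p,E_0)\subset(\ell,u)$, and we take $x^*$ from Lemma 5(b). In both cases $x^*\in R(p,E)\cap[\ell,u]$, and $S_I$ contains every point of the cell within $w$ of $x^*$.

Let $\phi(x)=A_I+N(\ell,x]-np$. For $x\ge x^*$ we have $\phi(x)\ge-2E$, so $\phi(x)\le|\phi(x)|\le\phi(x)+4E$. Put $x_0=x^*+(\lambda\wedge w)$. If $x_0>u$, there is no right tail to bound. Otherwise, restricting the normalizing integral to $[x^*,x_0]$ gives

$$
\Pr(y_I>x_0+z)\le e^{4\epsilon_IE}\,Q,\qquad
Q=\frac1{\lambda\wedge w}\int_{S_I\cap(x_0+z,\infty)}e^{-\epsilon_IN(x_0,x]}\,dx.
$$

Lemma 4 gives $\epsilon_IN(x_0,x_0+x]\ge((x\wedge\frac r4)-2s)/(2\lambda)$ for $x\ge0$. Put $\Gamma=1+g/\sqrt m$. If $w\le\lambda$, use this inequality on half of the exponent and Lemma 5(c) on the other half. This gives

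$$
Q\le C\Gamma e^{-(z-2s)/(4\lambda)}. \tag{6}
$$

If $w>\lambda$, integrate directly up to $x_0+r/4$, and split the exponent beyond that point. Since $z\le r/8$,

$$
Q\le2e^{-(z-2s)/(2\lambda)}+C\Gamma\,\frac w\lambda\,e^{-r/(32\lambda)}\,e^{-(z-2s)/(4\lambda)}.
$$

Here $w\le4mr$, and $r/\lambda\ge cC_0\sqrt m/(h+1)\ge cC_0\log(2m)$ by (3). So (6) holds again.

Finally, $\log\Gamma\le g/\sqrt m\le C\epsilon_IE_0$. The left tail is symmetric, which proves (5). ∎

*Proof of Theorem 1.* **Privacy.** Each $\kappa_i$ has sensitivity one, so Step 1 costs $\epsilon/8$. The probability of a given anchor sequence factors over its segments. A replacement affects at most two factors, so Step 2 costs $\epsilon/4$. The two root counts cost $\epsilon/12$.

Fix all the values $y_I,Y_I$. A replacement affects only blocks whose cell $(\ell_I,u_I]$ contains the old or the new point, and these blocks lie on two paths. Each costs $2\epsilon_I$ for the draw and $\epsilon_I$ for the count. The budgets on a path sum to at most $\epsilon/12$, so the recursion costs at most $\epsilon/2$. The total is less than $\epsilon$.

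**Accuracy.** Work on the events of Lemmas 4 and 5. For $k\in[M]$, put $O^k=\max_{I\ni k}O_I$. Every visited block containing $k$ satisfies

$$
\ell_I\le a\vee(\hat\xi(p_k)+O^k),\qquad u_I\ge b\wedge(\hat\xi(p_k)-O^k).
$$

This follows by induction from the definition of $O_I$, because $p_I\ge p_k$ for $k\in I0$ and $p_I\le p_k$ for $k\in I1$.

The leaf $J\ni k$ has $\Delta(J)\le1/(n\epsilon)\le Ls/4$. Hence $|\hat\xi(p_J)-\hat\xi(p_k)|\le3s$ by Lemma 4. Since $\xi(p_k)\in[a,b]$, we obtain

$$
|y_J-\xi(p_k)|\le O^k+3s+|\hat\xi(p_k)-\xi(p_k)|. \tag{7}
$$

Apply Lemma 6 successively, with a quantile coupling at each draw. This produces independent standard exponential variables $W_I$, independent of the Laplace variables of Step 3, such that

$$
O_I\wedge\frac r8\le C\left[s+\frac{E_I}{nL}+\lambda_I(1+W_I)\right].
$$

Define, over the visited blocks,

$$
V=\sum_I\frac{|I|}{\epsilon_I^2},\qquad
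\Phi^2=\sum_{k=1}^M\max_{I\ni k}\left(E_I-E_0+\frac{|W_I|}{\epsilon_I}\right)^2.
$$

Lemma 9 gives $V\le CM(H(T)^3+1)/\epsilon^2$.

The error $A_I-N(\ell_I)$ equals $Z_a+\sum_{U:\,I\subseteq U1}Z_U$. Along a path, these are partial sums of independent centered variables. The error $B_I-N(u_I)$ is either $Z_b$ or $A_U-N(\ell_U)+Z_U$ for an ancestor $U$. Doob's inequality therefore gives $\mathbb E\Phi^2\le C(V+M/\epsilon^2)$.

Moreover, $\Phi$ is a seminorm in the noise variables, and

$$
\Phi\le C\sqrt M(|Z_a|+|Z_b|)+C\sum_{d\ge0}\Big(M2^{-d}\sum_{d(I)=d}\big(Z_I^2+W_I^2/\epsilon_I^2\big)\Big)^{1/2},
$$

where $Z_I=0$ for leaves. In the standardized variables, its Lipschitz constant is thus at most

$$
\frac{C\sqrt M}{\epsilon}\sum_{d\ge0}2^{-d/2}(d+1)^2\le\frac{C\sqrt M}\epsilon.
$$

By Lemma 11(ii), $\Phi\le C\sqrt M(H(T)^{3/2}+g)/\epsilon$ with probability $1-\gamma/8$.

Lemma 10 gives $H(T)\le3H_q(\alpha)+\log_2(n\epsilon\alpha)+6$. Hence $H(T)^{3/2}+g\le\eta n\epsilon\alpha$ by (3), and

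$$
\Big(\sum_k(O^k\wedge r/8)^2\Big)^{1/2}
\le C\sqrt M\,s+\frac{C(\sqrt M E_0+\sqrt V+\Phi)}{nL}\le C\eta t.
$$

For small $\eta$ the right side is less than $r/8$, so no term is truncated. Now (7) and Lemma 4(b) give $\|\tilde\xi_q-\xi_q\|\le C\eta t\le t$. The failure probabilities sum to less than $\gamma$. ∎

### A.2 The lower bound

We first record a differential form of group privacy.

**Lemma 7.** *Let $\epsilon\le1$, and let $\Pr_f$ be the output law of an $\epsilon$-differentially private estimator on $n$ draws from $f$. Suppose the densities $f_\theta$ are affine in $\theta$, with derivative $f^+-f^-$ for two probability densities $f^\pm$. Then, for every event $A$,*

$$
|\partial_\theta{\Pr}_{f_\theta}(A)|\le2n\epsilon\,{\Pr}_{f_\theta}(A).
$$

*Consequently, $\Pr_f(A)\le e^{2n\epsilon\,\mathrm{TV}(f,f')}\Pr_{f'}(A)$.*

*Proof.* Differentiating the product density gives $n$ terms. In the $i$th, fix the other observations, and let $k(x_i)$ be the conditional probability of $A$. Privacy gives

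$$
\Big|\int k\,(f^+-f^-)\Big|\le\sup k-\inf k\le(e^\epsilon-1)\inf k\le2\epsilon\int kf_\theta.
$$

Integrate and sum. For the last claim, follow the segment from $f'$ to $f$. ∎

For a terminal $J$, a *step vector* is any $v_J\in[0,1]^M$ that equals zero to the left of $J$ and one to its right. Let $\partial_J$ denote differentiation along $v_J$. The next lemma supplies the height term.

**Lemma 8.** *There is a universal $H_0$ with the following property. For every $\alpha>0$ and every tree $T$ of height $H\ge H_0$, there are smooth functions $P_J:\mathbb R^M\to[0,1]$, indexed by the terminals and summing to one, such that for all step vectors,*

$$
\sum_J\partial_JP_J(z)\ge cH^{3/2}/\alpha\qquad\text{whenever }\|z\|\le7\sqrt M\,\alpha.
$$

*Proof.* We let $P_J(z)$ be the probability that a random walk down $T$ ends at $J$. It is a perturbation of the walk in Lemma 9, whose visiting probabilities are $\mu_I$. Put $\omega_I=\mu_Ie_I$, with $\omega_I=0$ outside $T$.

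**Good blocks.** Call $I\in T$ *balanced* if both its children are in $T$ and $\mu_{I0}/\mu_I\in[1/4,3/4]$. Call it *good* if $I$, $I0$ and $I00$ are balanced, and *bad* otherwise.

By Lemma 9, a child satisfies $\omega_{I'}/\omega_I=2^{-1/3}(\mu_{I'}/\mu_I)^{2/3}$. Hence $\omega_{I0}+\omega_{I1}\le\omega_I$ always, and $\omega_{I0}+\omega_{I1}\le0.98\,\omega_I$ if $I$ is unbalanced. The differences $\omega_I-\omega_{I0}-\omega_{I1}$ sum to $1/H$, so the unbalanced blocks have total weight at most $50/H$. A balanced block has $\omega_I\le4\omega_{I0}$. Therefore

$$
\sum_{I\text{ bad}}\omega_I\le(1+4+16)\,\frac{50}H.
$$

**The walk.** Let $D_I(z)$ be the mean of $z$ on $I1$ minus its mean on $I0$. Orthogonality of the Haar vectors gives $\sum_I|I|D_I^2\le4\|z\|^2$. With $\beta>0$ to be chosen, define

$$
x_I=\begin{cases}\beta e_ID_{I0}(z),&I\text{ good},\\1,&I\text{ bad},\end{cases}
\qquad
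G_I=\sum_{U\in T,\ U\subseteq I}\frac{\mu_U}{\mu_I}\,e_Ux_U^2.
$$

Write $G=G_{[M]}$. Since $\mu_Ie_I^3=|I|/(MH^3)$,

$$
G\le\frac{1050}H+\frac{8\beta^2\|z\|^2}{MH^3}.
$$

Take $\beta=cH^{3/2}/\alpha$ with $c$ small, and take $H_0$ large. Then $G\le2^{-38}$ on the ball in the statement.

At a good block, put

$$
y_I=x_I-\frac{G_{I0}-G_{I1}}{e_I},\qquad\psi_I=\tanh y_I.
$$

At a bad block, put $y_I=\psi_I=0$. From a nonterminal $I$, the walk moves left with probability $\mu_{I0}/\mu_I+\psi_I/8$ and right otherwise. At a balanced block, both probabilities are at least $1/8$. Let $P_I$ be the probability of visiting $I$. Shares sum to one on every path, so $\sum_IP_Ie_I=1$.

**An energy bound.** The definition of $G_I$ gives

$$
P_IG_I-\sum_{I'\in T\text{ child of }I}P_{I'}G_{I'}
=P_Ie_I\left[x_I^2+\tfrac18\psi_I(y_I-x_I)\right].
$$

Since $\psi_Iy_I\ge\psi_I^2$, the bracket is at least $(x_I^2+\psi_I^2)/16$. The left side telescopes to $G$, so

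$$
\sum_IP_Ie_I(x_I^2+\psi_I^2)\le16G.
$$

Recalling that $x_I=1$ at bad blocks, and using Cauchy–Schwarz, we get

$$
\sum_{I\text{ good}}P_Ie_I(1-\psi_I^2)\ge1-16G,\qquad\sum_IP_Ie_I|x_I|\le4\sqrt G.
$$

**The divergence.** Let $I$ be good. If $J\not\subset I0$, then $v_J$ is constant on $I0$ and $\partial_Jx_I=0$. Otherwise $0\le\partial_Jx_I\le\beta e_I$. If $J\subseteq I001$, then $\partial_Jx_I\ge\beta e_I/2$.

Let $I^J$ be the child of $I$ containing $J$. Differentiating the product of transition probabilities gives

$$
\partial_JP_J=P_J\sum_{\text{good }I\supsetneq J}\pm\frac{1-\psi_I^2}{8P_{I^J}/P_I}
\left(\partial_Jx_I-\frac{\partial_J(G_{I0}-G_{I1})}{e_I}\right),
$$

with the plus sign when $I^J=I0$.

The terms containing $\partial_Jx_I$ are nonnegative. Keep those with $J\subseteq I001$, and use $P_{I001}\ge P_{I0}/64$. Their sum over $J$ is at least

$$
2^{-10}\beta\sum_{I\text{ good}}P_Ie_I(1-\psi_I^2)\ge2^{-10}\beta(1-16G).
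$$

For the remaining terms, the fraction preceding the parentheses is at most one. Since $\mu_{I^J}\ge\mu_I/4$,

$$
\frac{|\partial_J(G_{I0}-G_{I1})|}{e_I}\le8\beta\sum_{J\subseteq U\subsetneq I}e_U|x_U|\,\frac{\omega_U}{\omega_I}.
$$

Here $\omega_U/\omega_I\le2^{-(d(U)-d(I))/3}$, which sums to less than 4 over $I\supsetneq U$. The remaining terms therefore total at most

$$
32\beta\sum_UP_Ue_U|x_U|\le128\beta\sqrt G
$$

in absolute value. As $G\le2^{-38}$, we conclude that $\sum_J\partial_JP_J\ge2^{-11}\beta$. ∎

*Proof of Theorem 2.* We bound the five summands of $\mathcal N$ in turn.

**The range.** Let $(u,u+\rho)$ be a shortest cluster. Take density $L$ on three ordered intervals of masses $u$, $\rho$ and $1-u-\rho$. Start the first at $a$, end the third at $b$, and place the second anywhere between them. Each window lies in one of the intervals, so Condition 1 holds.

The second interval can slide a distance $b-a-1/L\ge(b-a)/2$. Positions $3r$ apart give at least $(b-a)/(6r)$ distributions. Their success events are disjoint, and their pairwise total variation distances are at most $\rho$. Lemma 7 gives

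$$
1\ge\frac78\cdot\frac{b-a}{6r}\,e^{-2n\epsilon\rho}.
$$

The assumptions imply $(b-a)/r\ge100$, so $n\epsilon\rho\ge c\Lambda$.

From now on, identify $[0,1]$ with $[a,a+1/(2L)]$. The error tolerance becomes $\bar t=2Lt\le2q_*/25$. Every density on $[0,1]$ with values in $[1/2,3/2]$ is admissible, since its quantiles are at least $2q_*/3\ge2Lr$ from the ends.

**Confidence under privacy.** Compare the uniform law with its translate by $3\bar t/\sqrt m=6\alpha$. Both are admissible, and their quantile vectors are $3\bar t$ apart. Lemma 7 gives $1-\gamma\le\gamma e^{12n\epsilon\alpha}$, so $n\epsilon\alpha\ge cg$.

**The operator norm.** Let $\lambda=\|\Sigma\|\ge q_*/2$. As $\Sigma$ has positive entries, it has a nonnegative unit eigenvector $v$ for $\lambda$. The function

$$
\varphi(x)=\sum_jv_j\left(\mathbf 1\{x\le q_j\}-q_j\right)
$$

satisfies $\int\varphi=0$, $\int\varphi^2=\lambda$ and $\int_0^{q_j}\varphi=\lambda v_j$. It is monotone, and constant on an interval of length $q_*$ at each end. Hence $|\varphi|\le\sqrt{\lambda/q_*}$.

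The density $1+4\bar t\varphi/\lambda$ is therefore admissible. Its quantile vector is at least $8\bar t/3$ from $q$, and its Kullback–Leibler divergence from the uniform law is at most $16\bar t^2/\lambda$. The Bretagnolle–Huber inequality gives $2\gamma\ge\frac12e^{-16n\bar t^2/\lambda}$, so

$$
n\ge\frac{\lambda\log(1/(4\gamma))}{16\bar t^2}\ge\frac{c\|\Sigma\|g}{L^2t^2}.
$$

The first inequality also implies $nq_*\ge1$.

**The trace.** By symmetry, assume that the levels at most $1/2$ contribute at least half of $\operatorname{tr}\Sigma$. Group them into the intervals $(2^{-k-1},2^{-k}]$, $k\ge1$. Keep the nonempty groups in one residue class modulo 3, chosen so that they contribute at least $\operatorname{tr}\Sigma/6$.

Let $\varphi_k$ be the trapezoid that equals one on $[2^{-k-1},2^{-k}]$ and has support $[2^{-k-2},2^{-k+1}]$. The retained supports have disjoint interiors. For independent uniform signs $\varsigma_k$, take the distribution function

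$$
F(x)=x+\sum_k\varsigma_k\delta_k\varphi_k(x),\qquad\delta_k=\tfrac19\sqrt{2^{-k}/n}.
$$

It is admissible because $nq_*\ge1$. Flipping one sign costs chi-square divergence at most $40/(81n)$ per observation. By Pinsker's inequality, any guess of a sign is wrong with probability at least $1/4$.

For $q_j$ in group $k$, the difference $\xi(q_j)-q_j$ has sign $-\varsigma_k$ and size at least $2\delta_k/3$. The squared error is thus at least the sum of $\frac49\delta_k^2$ over the coordinates whose estimates guess this sign wrongly.

That sum has mean at least one quarter of its maximum. It therefore reaches one eighth of its maximum with probability at least $1/7>\gamma$. This gives $\bar t^2\ge c\operatorname{tr}\Sigma/n$.

**The height.** Let $T=\{I:\Delta(I)>9\cdot4^{d(I)}\alpha\}$ and $H=H(T)$. Lemma 10 gives $H_q(\alpha)\le3H+10$. We already know that $n\epsilon\alpha\ge c$, so it suffices to prove $H^{3/2}\le C(1+n\epsilon\alpha)$ when $H\ge H_0$.

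For each terminal $J$, let $U_J$ be the uniform distribution function on the middle third of $[\min_Jp_k,\max_Jp_k]$. Let $U_*$ be the one on the middle third of $[q_m,1]$. Consider

$$
F_\theta(x)=x+\sum_J\theta_J\left(U_J(x)-U_*(x)\right),\qquad\theta(I)=\sum_{J\subseteq I}\theta_J.
$$

Call $I\in T$ *free* if it is the root, or a left child whose sibling is in $T$. The values $\theta(I)$ of the free blocks form a linear coordinate system. Give them independent symmetric triangular densities on $[-4^{d(I)}\alpha,4^{d(I)}\alpha]$, and call the resulting prior $\pi$.

The derivative in $\theta_J$ is the sum of the derivatives in the free coordinates with $I\supseteq J$. Hence

$$
\int\max_J|\partial_{\theta_J}\pi|\le\sum_{d\ge0}2^d\frac2{4^d\alpha}=\frac4\alpha.
$$

On the support of $\pi$, induction gives $|\theta(I)|\le\frac43\,4^{d(I)}\alpha$ for all $I\in T$. The same bound holds for the sum of $\theta_J$ over the terminals to the left of $I$. Together with $|\theta([M])|\le\alpha\le q_*/25$, this shows that $F_\theta$ is admissible.

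It also shows that $|F_\theta(x)-x|<\Delta(J)/3$ on the middle third belonging to $J$. Thus $U_J(\xi(p_k))$ is zero for $k$ to the left of $J$ and one for $k$ to its right. Similarly, $U_*(\xi(p_k))=0$ for all $k$.

Repeat the coordinates of the estimator to match $p_1,\dots,p_M$. Project each onto the interval of values that $\xi(p_k)$ takes on the support of $\pi$, and round to a fine finite grid in that interval. The resulting private estimator $y$ takes finitely many values, and has error at most $2\bar t$ with probability at least $7/8$. Put

$$
z(y,\theta)=\left(F_\theta(y_k)-p_k\right)_{k\le M}.
$$

For fixed $y$, this is affine in $\theta$, and $\partial_{\theta_J}z$ is a step vector for $J$. Also, $\|z\|\le3\bar t\le6\sqrt M\alpha$ with probability at least $7/8$.

Let $\chi(z)$ equal one for $\|z\|\le6\sqrt M\alpha$, equal zero for $\|z\|\ge7\sqrt M\alpha$, and be linear in $\|z\|$ in between. Then $|\partial_J\chi|\le1/\alpha$ almost everywhere. With $P_J$ from Lemma 8,

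$$
\sum_y\sum_J\int\partial_{\theta_J}\Big[\pi(\theta)\,{\Pr}_\theta(y)\,\chi(z)\,P_J(z)\Big]\,d\theta=0,
$$

because each product is Lipschitz and vanishes on the boundary of the prior's support. Expand the derivative. Lemma 8 bounds the terms differentiating $P_J$ from below. The other three are bounded using $\sum_JP_J=1$, the bound on $\pi$, Lemma 7 and the bound on $\chi$. This gives

$$
\frac78\cdot\frac{cH^{3/2}}\alpha\le\frac4\alpha+2n\epsilon+\frac1\alpha,
$$

which is the required inequality. ∎

*Proof of Corollary 3.* We always have $\|\Sigma\|\le\operatorname{tr}\Sigma\le m/4$, $H_q(\alpha)\le h$ and $\rho\ge2Lr$. Since $Lt\le1/2$, the extra term in Theorem 1 is absorbed by the first term of (2).

For equally spaced levels, testing $\Sigma$ on the constant vector gives $\|\Sigma\|\ge cm$. The assumption $25Lr\le1/(m+1)$ gives $\rho=2Lr$. It also puts every block of at least four indices in $T_\alpha$, so $H_q(\alpha)\ge h-1$. ∎

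## Appendix B. Differentially private quantiles

**Earlier bounds.** Tzamos et al. (2020) determined the sample complexity of one median, with an estimator that knows $L$ and $r$. For $q=(1/2)$ our formula is equivalent to theirs.

For several levels, Kaplan et al. (2022) introduced recursive splitting, and Lalanne et al. (2023) analyzed it for densities on $[0,1]$ between $L$ and $K$. Applied at coordinate accuracy $t/\sqrt m$, their bound requires

$$
n\gtrsim\frac{m\log(m/\gamma)}{L^2t^2}+\frac{\sqrt m\,\log^2(2m)\log(nKm/\gamma)}{\epsilon Lt}.
$$

Imola et al. (2025) obtain maximum rank error $O((\log B+\log m\log(m/\gamma))/\epsilon)$ for sufficiently separated levels, where $B$ is the range divided by the smallest gap in the data. For our loss, that gives a privacy term of order

$$
\frac{\sqrt m\,\left(\log B+\log m\log(m/\gamma)\right)}{\epsilon Lt}.
$$

Bound (2) lowers the power of $\log m$, makes the confidence additive, and moves the range into a term that does not grow as $t\to0$. It needs no separation of the levels. Those two papers control the largest coordinate error, which is a different criterion from ours.

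For prefix sums, Harrison and Leeman (2026) proved that the optimal mean squared error under pure privacy grows as the cube of a logarithm. They, and Bairaktari et al. (2026), also settled the maximum error. The exponent $3/2$ in (2) is the counterpart of that mean squared error bound. Their arguments use complete trees, whereas an arbitrary $q$ leads to an irregular tree with unequal noise levels, which Lemma 8 handles directly.

**Borrowed ideas.** Rule 3 is the exponential mechanism of Smith (2011), placed in the recursion of Kaplan et al. (2022). The noisy ranks follow the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Cormode et al. (2012) combined private medians with noisy counts and unequal budgets. Step 2 is the private partition of Dwork et al. (2015), and Step 1 resembles the geometric search of Durfee (2023).

In the lower bound, randomized decoding down a tree goes back to Ghazi et al. (2023). Integration by parts against a prior is used in the van Trees inequality and in the score attack of Cai et al. (2023). The telescoping identity in Lemma 8 is the performance difference identity of Kakade and Langford (2002). The second claim of Lemma 7 appears, with another constant, in Karwa and Vadhan (2018). The other four parts of Theorem 2 use standard packing, Le Cam and Assouad arguments.

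## Appendix C. Auxiliary results

**Lemma 9.** *Let $T$ be a nonempty tree of height $H$. Its shares sum to one on every path from the root to a terminal. Consider the walk that moves from a nonterminal $I$ to its child $I'$ with probability $H_T(I')^3/(2(H_T(I)-1)^3)$, and let $\mu_I$ be the probability that it visits $I$. Then*

$$
\mu_Ie_I^3=\frac{|I|}{MH^3}\quad(I\in T),\qquad\sum_{I\in T}\mu_Ie_I=1,\qquad\sum_{I\in T}\frac{|I|}{e_I^2}=MH^3,
$$

*and*

$$
H\le\sum_{d\ge0}\left(2^{-d}\,\#\{I\in T:d(I)=d\}\right)^{1/3}. \tag{8}
$$

*Proof.* By upward induction, the shares on any path from $I$ to a terminal sum to $e_IH_T(I)$. This equals one at the root, and averaging over the walk gives the second identity. The first identity holds at the root, and both its sides halve on passing to a child. The third follows from the first two.

The first two identities also give $H=\sum_I(|I|/M)^{1/3}\mu_I^{2/3}$. Hölder's inequality at each depth yields (8). ∎

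**Lemma 10.** *For $\delta>0$ and $R\ge1$, let $T'=\{I:\Delta(I)>R\,4^{d(I)}\delta\}$. Then*

$$
H_q(\delta)\le3H(T')+\log_2R+6\le3H_q(R\delta)+\log_2R+6.
$$

*Proof.* For a function $f$ on the leaves of $T'$, write $\|f\|_3^3=\sum_J(|J|/M)|f(J)|^3$. Minkowski's inequality and induction up the tree give

$$
H_q(\delta)\le H(T')+\|H_{T_\delta}\|_3,\qquad\|d\|_3\le H(T').
$$

The widths of disjoint blocks inside a leaf $J$ sum to at most $\Delta(J)\le R\,4^{d(J)}\delta$. So $T_\delta$ has at most $R\,4^{d(J)}$ members of each depth inside $J$. Applying (8) to this subtree gives $H_{T_\delta}(J)\le2d(J)+\log_2R+6$, which proves the first inequality. The second follows from $T'\subseteq T_{R\delta}$. ∎

**Lemma 11** (known concentration bounds). *Let $v\ge1$. Each of the following holds with probability at least $1-e^{-v}$.*

*(i) (Talagrand's inequality; Bousquet, 2002.) If $Y_1,\dots,Y_n$ are independent, identically distributed, centered vectors with covariance $\Sigma$ and norm at most $B$, then*

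$$
\Big\|\sum_iY_i\Big\|\le C\left(\sqrt{n\operatorname{tr}\Sigma}+\sqrt{n\|\Sigma\|v}+Bv\right).
$$

*(ii) (Bobkov and Ledoux, 1997.) If $f$ is a function of independent standard Laplace or exponential variables that is 1-Lipschitz in the Euclidean norm, then $f\le\mathbb Ef+Cv$.*
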